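# Variable weights in the weighting subgradient algorithm: convergence without a dominating point

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighting subgradient algorithm of Bento, Cruz Neto, Santos and Souza is known to converge to a Pareto optimal point of a convex multiobjective problem in $\mathbb R^n$ if the weights are bounded away from zero and some feasible point dominates every iterate. We remove the second hypothesis when the problem is definable in an o-minimal structure (for example, semialgebraic) and the weights do not oscillate (for example, monotone weights for two objectives), however slowly they converge. In this setting, convergence is equivalent to an explicit condition on the data, which holds whenever the feasible set is compact. The limit is weakly Pareto optimal, and it is Pareto optimal under a condition weaker than the lower bound on the weights. For general convex problems with compact feasible sets, we show that convergence is guaranteed exactly when the deviations of the weights from a fixed vector, multiplied by the steplengths, are summable. Finally, if a dominating point does exist, the algorithm converges for arbitrary weights.

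**Keywords** Pareto optimality · Multiobjective optimization · Projected subgradient method · Variable weights · O-minimal structures

## 1 Introduction

In multiobjective optimization, several functions $F_1,\dots,F_m$ are to be minimized together over a set $C$. For nonsmooth convex objectives, Bento, Cruz Neto, Santos and Souza [7] proposed the weighting subgradient algorithm (WSA). Its $k$th iteration is a relaxed projected subgradient step for $\sum_i\lambda_i^kF_i$, where the weight vector $\lambda^k$ may change with $k$. Their main result [7, Theorem 2] states that the iterates $x^k$ converge to a Pareto optimal point under two assumptions:

**R1.** The set $T=\{z\in C: F_i(z)\le F_i(x^k)\text{ for all } i,k\}$ is nonempty.

**R2.** $\inf_k\lambda_i^k>0$ for every $i$.

Assumption R1, also used by Bello Cruz [6], concerns the generated sequence and is very restrictive. For the objectives $(x-1)^2$ and $(x+1)^2$ on $[-1,1]$, it fails for every nonconstant sequence.

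For constant weights R1 is unnecessary, by the scalar theory of Alber et al. [2]. Less is known for variable weights. The recent framework of Hu et al. [12] treats smooth problems and obtains optimality of accumulation points from the decrease of the objectives. The weights $(1-\varepsilon_k,\varepsilon_k)$ with $\varepsilon_k\to0$ slowly have been studied in hierarchical minimization. There, the general conclusion is that the distance to the solution set tends to zero; see Cabot [9] and Solodov [15]. The results known to us on convergence to a single point need more, such as uniqueness of the solution or a summability condition linking $\varepsilon_k$ to the growth of $F_1$; see [4, 5].

In the present work we keep the algorithm and its steplength rule, and prove the following.

- For definable convex problems and nonoscillating weights, R1 can be removed. Every bounded sequence generated by WSA converges, and boundedness is equivalent to a condition on the data (Theorems 1 and 2). No uniqueness, growth condition or rate of convergence of the weights is required. The limit is Pareto optimal under a weakening of R2.
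- For arbitrary convex problems satisfying R1, assumption R2 is not needed for convergence. The limit is Pareto optimal if every objective receives infinite total weight (Theorem 3). This contains [7, Theorem 2].
- For arbitrary convex problems with compact $C$, we characterize the weights for which R1 can be removed (Theorem 4). The proof shows that neither definability nor nonoscillation can be omitted from Theorem 2.

Comparing a trajectory with a finite-length path of minimizers is an idea found in Attouch and Cominetti [3], and o-minimality was used to prove convergence of optimal paths by Graña Drummond and Peterzil [11]. Our new step is to use minimizers over *small balls*: among finitely many balls visited infinitely often, one is eventually the best, and it traps the sequence. Theorem 3 adapts an argument from the theory of block-iterative projections, in the spirit of Aharoni and Censor [1]. For other pathologies of convex functions that are not definable, see Bolte and Pauwels [8].

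Sect. 2 collects the tools and Sect. 3 recalls the algorithm. Sect. 4 contains the convergence results, Sect. 5 examines their sharpness, and Sect. 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and maximum norms, and $a^\pm=\max\{\pm a,0\}$. The relations $\preceq$ and $\prec$ are the componentwise inequalities in $\mathbb R^m$, and $\Delta$ is the unit simplex of $\mathbb R^m$. We consider the problem

$$\min_{x\in C}F(x),\qquad F=(F_1,\dots,F_m).\tag{1}$$

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, with projection $P_C$, and each $F_i$ is finite and convex on an open convex set containing $C$. Hence $F$ is continuous on $C$, and the subdifferentials $\partial F_i$ are nonempty and uniformly bounded on bounded subsets of $C$ [14].

**Definition 1** A point $\bar x\in C$ is *weakly Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(\bar x)$. It is *Pareto optimal* if $x\in C$ and $F(x)\preceq F(\bar x)$ imply $F(x)=F(\bar x)$.

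For $\lambda\in\Delta$, put $f_\lambda=\sum_i\lambda_iF_i$. Every minimizer of $f_\lambda$ on $C$ is weakly Pareto optimal, and it is Pareto optimal if $\lambda\succ0$.

We fix an o-minimal structure on the real field, and call a set or a map *definable* if the set, or the graph of the map, belongs to it. Examples are the semialgebraic sets and the larger structure generated by the exponential function [16]. We use two standard facts [10].

- Semialgebraic sets are definable, and so is any set described by a first-order formula involving definable sets and real parameters.
- A definable real function on an interval is monotone on each piece of some finite partition into points and intervals (the monotonicity theorem).

**Definition 2** A sequence $\{\mu^k\}\subset\Delta$ is *nonoscillating* if $\{\varphi(\mu^k)\}$ is eventually monotone for every definable $\varphi:\Delta\to\mathbb R$.

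Monotonicity is understood in the wide sense. A nonoscillating sequence converges, since its coordinates are bounded and eventually monotone.

**Remark 1** Let $\omega$ be a definable map from an interval to $\Delta$, and let $\{s_k\}$ be any monotone sequence in that interval. The monotonicity theorem, applied to $\varphi\circ\omega$, shows that $\{\omega(s_k)\}$ is nonoscillating. In particular, for $m=2$ every sequence of weights with monotone first coordinate is nonoscillating. For any $m$, weights given by formulas in $k$ built from arithmetic operations, real powers, $\exp$ and $\log$ are nonoscillating in the exponential structure.

**Lemma 1** (See [13]) *Let $d_k,a_k,b_k,c_k\ge0$ satisfy $d_{k+1}\le(1+a_k)d_k+b_k-c_k$ for all large $k$, with $\sum a_k<\infty$ and $\sum b_k<\infty$. Then $\{d_k\}$ converges and $\sum c_k<\infty$.*

## 3 The algorithm

**Weighting Subgradient Algorithm (WSA)** [7]

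Take $\{\lambda^k\}\subset\Delta$, $\{\gamma_k\}\subset(0,1)$ and $\{\alpha_k\}\subset(0,\infty)$ such that, with $t_k=\gamma_k\alpha_k$,

$$\sum_kt_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{2}$$

**Step 0:** Choose $x^0\in C$.

**Step 1:** Choose $s_i^k\in\partial F_i(x^k)$ for each $i$, and compute

$$\eta_k=\max\{1,\|s_1^k\|,\dots,\|s_m^k\|\},\quad g^k=\sum_i\lambda_i^ks_i^k,\quad v^k=P_C\Big(x^k-\frac{\alpha_k}{\eta_k}g^k\Big)-x^k.$$

**Step 2:** Set $x^{k+1}=x^k+\gamma_kv^k$ and return to Step 1.

This formula for $v^k$ is equivalent to the quadratic subproblem of [7]; see [7, (6)]. In [7] the algorithm stops if $v^k=0$ or some $s_i^k=0$, and the convergence analysis concerns infinite sequences. We call any infinite sequence produced by Steps 0–2 a *run*, whether or not these tests are met. Our convergence theorems therefore cover all the sequences considered in [7]. The divergent runs constructed in Theorem 4 never meet the tests.

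By convexity, every run stays in $C$. Moreover, $\{\eta_k\}$ is bounded along every bounded run.

## 4 Convergence analysis

We start from the basic estimate, which is [7, Lemma 6] with a smaller constant.

**Lemma 2** *For every run, every $y\in C$ and every $k$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\frac{2t_k}{\eta_k}\big(f_{\lambda^k}(y)-f_{\lambda^k}(x^k)\big)+\alpha_k^2.\tag{3}$$

*Proof* Convexity of $\|\cdot\|^2$ and nonexpansiveness of $P_C$ give

$$\|x^{k+1}-y\|^2\le(1-\gamma_k)\|x^k-y\|^2+\gamma_k\Big\|x^k-y-\frac{\alpha_k}{\eta_k}g^k\Big\|^2.$$

Expand the last square, and use $\|g^k\|\le\eta_k$ and $g^k\in\partial f_{\lambda^k}(x^k)$. □

In the next two results, $\{\mu^k\}\subset\Delta$ is any sequence satisfying

$$\sum_kt_k\|\lambda^k-\mu^k\|_1<\infty,\tag{4}$$

and we write $f_k=f_{\mu^k}$. The choice $\mu^k=\lambda^k$ is allowed. The first result replaces the fixed point in R1 by a moving one.

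**Lemma 3** *Let $\{x^k\}$ be a run, and let $\{y^k\}\subset C$ satisfy $\sum_k\|y^{k+1}-y^k\|<\infty$. Suppose that, for all large $k$,*

$$f_k(y^k)-f_k(x^k)\le\delta_k\big(1+\|x^k-y^k\|^2\big)-\rho_k,\tag{5}$$

*where $\delta_k,\rho_k\ge0$ and $\sum t_k\delta_k<\infty$. Then $\{\|x^k-y^k\|\}$ converges, $\{x^k\}$ is bounded, and $\sum t_k\rho_k<\infty$.*

*Proof* Put $d_k=\|x^k-y^k\|^2$ and $e_k=\|y^{k+1}-y^k\|$. Since $\{y^k\}$ is bounded, some $L$ bounds the subgradients of all the $F_i$ at all the points $y^k$. The subgradient inequalities at $x^k$ and at $y^k$ yield

$$|F_i(y^k)-F_i(x^k)|\le(L+\eta_k)\sqrt{d_k}\le(L+1)\eta_k(1+d_k).$$

Let $\delta_k'=\delta_k+(L+1)\|\lambda^k-\mu^k\|_1$, so that $\sum t_k\delta'_k<\infty$ by (4). From (3), (5) and $\eta_k\ge1$, we obtain for large $k$

$$\|x^{k+1}-y^k\|^2\le d_k+2t_k\delta_k'(1+d_k)+\alpha_k^2-\frac{2t_k\rho_k}{\eta_k}.$$

The triangle inequality gives $d_{k+1}\le(1+e_k)\|x^{k+1}-y^k\|^2+e_k+e_k^2$. Hence

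$$d_{k+1}\le(1+e_k)(1+2t_k\delta'_k)d_k+(1+e_k)(2t_k\delta'_k+\alpha_k^2)+e_k+e_k^2-\frac{2t_k\rho_k}{\eta_k}.$$

By Lemma 1, $\{d_k\}$ converges and $\sum t_k\rho_k/\eta_k<\infty$. Thus $\{x^k\}$ is bounded, so $\{\eta_k\}$ is bounded, and the last assertion follows. □

When $\mu^k\to\bar\mu$, we will use the following substitute for R2.

**R2′.** For every $i$, $\sum_kt_k\mu_i^k=\infty$, and there is $M>0$ such that $\|\mu^k-\bar\mu\|_1\le M\mu_i^k$ for all large $k$.

**Remark 2** Condition R2′ holds if $\bar\mu\succ0$. In particular it follows from R2, because (2) and (4) give $\liminf_k\|\lambda^k-\mu^k\|_1=0$. For $m=2$ the second requirement in R2′ is automatic, since $\bar\mu_i=0$ implies $\|\mu^k-\bar\mu\|_1=2\mu_i^k$.

**Proposition 1** *Suppose that $\mu^k\to\bar\mu$ and that a run converges to $x^*$. Then $x^*$ minimizes $f_{\bar\mu}$ on $C$. Under R2′, $x^*$ is Pareto optimal.*

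*Proof* If $f_{\bar\mu}(y)<f_{\bar\mu}(x^*)$ for some $y\in C$, then (5) holds with $y^k=y$, $\delta_k=0$ and a positive constant $\rho_k$. Lemma 3 then contradicts (2).

Now assume R2′. Suppose that $y\in C$ is such that $w=F(x^*)-F(y)\succeq0$ has a positive component $w_j$. Write

$$f_k(x^k)-f_k(y)=\langle\mu^k,w\rangle+\big(f_{\bar\mu}(x^k)-f_{\bar\mu}(x^*)\big)+\langle\mu^k-\bar\mu,F(x^k)-F(x^*)\rangle.$$

The middle term is nonnegative by the first part. For large $k$, the right-hand side is therefore at least

$$\mu_j^k\big(w_j-M\|F(x^k)-F(x^*)\|_\infty\big)\ge\tfrac12\mu_j^kw_j.$$

Lemma 3 gives $\sum t_k\mu_j^k<\infty$, contrary to R2′. □

We now state the assumptions that replace R1.

**R3.** The set $C$ and the restrictions of $F_1,\dots,F_m$ to $C$ are definable.

**R4.** Condition (4) holds for some nonoscillating sequence $\{\mu^k\}$.

Under R4, $\{\mu^k\}$ denotes this sequence and $\bar\mu$ denotes its limit. For a nonempty compact convex set $K\subset C$, let $V_K(\lambda)=\min_Kf_\lambda$. Let $y_K(\lambda)$ be the minimizer of $f_\lambda$ on $K$ with least norm, which is unique because the minimizers form a compact convex set.

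**Lemma 4** *Assume R3 and R4, and let $K,K_1,\dots,K_N$ be nonempty compact convex definable subsets of $C$. Then:*

(i) *$\sum_k\|y_K(\mu^{k+1})-y_K(\mu^k)\|<\infty$;*

(ii) *there is an index $j$ such that $V_{K_j}(\mu^k)\le V_{K_l}(\mu^k)$ for all $l$ and all large $k$.*

*Proof* The maps $V_K$ and $y_K$ are described by first-order formulas, so they are definable. Each coordinate of $y_K(\mu^k)$ is thus bounded and eventually monotone, which proves (i).

Let $\varphi(\lambda)$ be the least index $l$ that minimizes $V_{K_l}(\lambda)$. The function $\varphi$ is definable and takes finitely many values. Hence $\{\varphi(\mu^k)\}$, being eventually monotone, is eventually constant. This proves (ii). □

Put $C_r=\{x\in C:\|x\|\le r\}$, and write $V_r=V_{C_r}$ when $C_r\neq\emptyset$. The next condition involves only the problem and the parameters.

**R5.** There is $r$ with $C_r\ne\emptyset$ and $\sum_kt_k\big(V_r(\lambda^k)-V_{r+1}(\lambda^k)\big)<\infty$.

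**Remark 3** Since $|V_r(\lambda)-V_r(\mu)|\le\|\lambda-\mu\|_1\max_{C_r}\|F\|_\infty$, condition (4) allows us to replace $\lambda^k$ by $\mu^k$ in R5.

Condition R5 holds if $C$ is compact, or if the functions $f_{\lambda^k}$ have minimizers on $C$ in a common bounded set. Under R4, it also holds if $\operatorname{argmin}_Cf_{\bar\mu}$ is nonempty and bounded. Indeed, choose $r$ so that this set lies in the open ball of radius $r$ about the origin. Every cluster point of $y_{C_{r+1}}(\mu^k)$ minimizes $f_{\bar\mu}$ on $C_{r+1}$, and so lies in that ball. Thus $V_r(\mu^k)=V_{r+1}(\mu^k)$ for large $k$.

**Theorem 1** *Assume R3 and R4. If R5 holds, every run is bounded. If R5 fails, every run is unbounded.*

*Proof* Assume R5, and put $y^k=y_{C_r}(\mu^k)$ and $\delta_k=V_r(\mu^k)-V_{r+1}(\mu^k)\ge0$. Given a run, let $D_k=\max\{1,\|x^k-y^k\|\}$. The point $y^k+(x^k-y^k)/D_k$ belongs to $C_{r+1}$. By convexity,

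$$f_k(y^k)-\delta_k\le f_k\Big(y^k+\frac{x^k-y^k}{D_k}\Big)\le f_k(y^k)+\frac{f_k(x^k)-f_k(y^k)}{D_k}.$$

Hence $f_k(y^k)-f_k(x^k)\le\delta_kD_k\le\delta_k(1+\|x^k-y^k\|^2)$. By Lemmas 3 and 4(i), the run is bounded.

Conversely, suppose that some run lies in $C_r$. Apply Lemma 3 with $y^k=y_{C_{r+1}}(\mu^k)$, $\delta_k=0$ and $\rho_k=f_k(x^k)-V_{r+1}(\mu^k)\ge0$. We obtain

$$\sum_kt_k\big(f_k(x^k)-V_{r+1}(\mu^k)\big)<\infty.\tag{6}$$

Since $f_k(x^k)\ge V_r(\mu^k)$, R5 follows. □

We can now prove the main result.

**Theorem 2** *Assume R3 and R4. Then the following statements are equivalent:*

(a) *R5 holds;*

(b) *some run is bounded;*

(c) *every run converges.*

*In this case, the limit of each run minimizes $f_{\bar\mu}$ on $C$, and so is weakly Pareto optimal. It is Pareto optimal under R2′, and in particular under R2.*

*Proof* In view of Theorem 1, Proposition 1 and Remark 2, it suffices to show that a bounded run $\{x^k\}$ converges.

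Fix $\varepsilon>0$. Cover the run by finitely many closed balls of radius $\varepsilon$, and discard the balls that contain $x^k$ for only finitely many $k$. The remaining balls $B_1,\dots,B_N$ together contain $x^k$ for all large $k$, and each contains $x^k$ for infinitely many $k$.

The sets $K_l=C\cap B_l$ are nonempty, compact, convex and definable. Take $j$ from Lemma 4(ii), and put $y^k=y_{K_j}(\mu^k)$. For each large $k$ there is $l$ with $x^k\in K_l$, and therefore

$$f_k(y^k)=V_{K_j}(\mu^k)\le V_{K_l}(\mu^k)\le f_k(x^k).$$

So (5) holds with $\delta_k=\rho_k=0$. By Lemmas 3 and 4(i), the sequence $\{\|x^k-y^k\|\}$ converges. Its limit is at most $2\varepsilon$, because $y^k\in B_j$ for all $k$ and $x^k\in B_j$ for infinitely many $k$.

It follows that every cluster point of the run lies within $3\varepsilon$ of the center of $B_j$. The set of cluster points thus has diameter at most $6\varepsilon$. Since $\varepsilon$ is arbitrary and the run is bounded, the run converges. □

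The following consequence concerns hierarchical minimization. Here neither R1 nor R2 is assumed, and $\varepsilon_k$ may decay arbitrarily slowly.

**Corollary 1** *Let $m=2$ and assume R3. Let $\lambda^k=(1-\varepsilon_k,\varepsilon_k)$, where $\{\varepsilon_k\}\subset(0,1)$ is nonincreasing, tends to $0$, and satisfies $\sum t_k\varepsilon_k=\infty$. If the set $S$ of minimizers of $F_2$ on $\operatorname{argmin}_CF_1$ is nonempty and bounded, then every run converges to a point of $S$.*

*Proof* By Remarks 1 and 2, R4 and R2′ hold with $\mu^k=\lambda^k$. Take $z\in S$, and choose $r$ so that $S$ lies in the open ball of radius $r$ about the origin. Put $y^k=y_{C_{r+1}}(\lambda^k)$.

From $f_k(y^k)\le f_k(z)$ and $F_1(y^k)\ge F_1(z)$, we get $F_2(y^k)\le F_2(z)$ and $F_1(y^k)\to F_1(z)$. All cluster points of $\{y^k\}$ thus lie in $S$. Hence $y^k\in C_r$ for large $k$, and R5 holds. By Theorem 2, each run converges to a Pareto optimal minimizer of $F_1$. Such a point belongs to $S$. □

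We end this section by keeping R1 and removing R2. No definability is needed, and the weights may depend on the iterates.

**Theorem 3** *Every run that satisfies R1 converges to a weakly Pareto optimal point, whatever the weights $\{\lambda^k\}\subset\Delta$. The limit is Pareto optimal if $\sum_kt_k\lambda_i^k=\infty$ for every $i$.*

*Proof* Take $\mu^k=\lambda^k$. Fix $z\in T$, and put $E_i=F_i-F_i(z)$ and $\rho_k=\sum_i\lambda_i^kE_i(x^k)$. All the numbers $E_i(x^k)$ are nonnegative. Lemma 3, with $y^k=z$, shows that the run is bounded and that

$$\sum_kt_k\rho_k<\infty.\tag{7}$$

Let $x^*$ be a cluster point. There is $r>0$ such that

$$E_i(x^*)\le2E_i(x^k)\quad\text{for all } i,\text{ whenever }\|x^k-x^*\|\le r.$$

This follows from continuity if $E_i(x^*)>0$, and is immediate otherwise. For such $k$ we have $F_i(x^*)-F_i(x^k)\le E_i(x^k)$, so (3) gives

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\beta_k,\qquad\beta_k=2t_k\rho_k+\alpha_k^2.$$

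The sequence $\{\beta_k\}$ is summable. Given $\varepsilon\in(0,r]$, choose $p$ with $\|x^p-x^*\|^2+\sum_{k\ge p}\beta_k\le\varepsilon^2$. By induction, $\|x^k-x^*\|\le\varepsilon$ for all $k\ge p$. Hence $x^k\to x^*$.

If $F(y)\prec F(x^*)$ for some $y\in C$, then $f_k(x^k)-f_k(y)$ is eventually bounded below by a positive constant. By Lemma 3, this contradicts (2). So $x^*$ is weakly Pareto optimal.

Finally, suppose that $\sum_kt_k\lambda_i^k=\infty$ for every $i$. Then (7) gives $F(x^*)=F(z)$, and this holds for every $z\in T$. If $y\in C$ and $F(y)\preceq F(x^*)$, then $y\in T$, and hence $F(y)=F(x^*)$. □

## 5 Sharpness and examples

We now determine when R1 can be removed for all convex problems with compact feasible sets. The sufficiency part is a perturbation of the classical argument in [2]. The main content is the necessity.

**Theorem 4** *Fix $m$ and sequences $\{\lambda^k\},\{\gamma_k\},\{\alpha_k\}$ as in WSA. The following statements are equivalent:*

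(a) *$\sum_kt_k\|\lambda^k-\bar\lambda\|_1<\infty$ for some $\bar\lambda\in\Delta$;*

(b) *every run converges, for every $n$ and every problem (1) with $C$ compact;*

(c) *every run that never meets the stopping tests converges, for every problem (1) in which $C\subset\mathbb R^3$ is a product of compact intervals.*

*Under (a), if $f_{\bar\lambda}$ attains its minimum on the possibly unbounded set $C$, then every run converges to a minimizer. The limit is Pareto optimal if R2 also holds.*

*Proof* Assume (a), and take $\mu^k=\bar\lambda$. For every minimizer $y$ of $f_{\bar\lambda}$ on $C$, Lemma 3 shows that $\{\|x^k-y\|\}$ converges and that $\sum t_k(f_{\bar\lambda}(x^k)-f_{\bar\lambda}(y))<\infty$. By (2), some cluster point is a minimizer. Taking it as $y$, we see that the run converges to it. Under R2 we have $\bar\lambda\succ0$, as in Remark 2. This proves the last assertions and (a)⇒(b). Clearly (b)⇒(c).

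Suppose now that (a) fails. After relabeling the objectives, $\nu_k=\lambda_1^k$ satisfies

$$\sum_kt_k|\nu_k-c|=\infty\quad\text{for every }c\in\mathbb R.\tag{8}$$

Otherwise the constants obtained for the $m$ coordinates would form a vector satisfying the summability in (a), and this vector would lie in $\Delta$ by (2). We construct a problem and a run that violate (c).

*Common setting.* We take $F_1=G_1$ and $F_2=\dots=F_m=G_2$, so that $f_{\lambda^k}=\nu_kG_1+(1-\nu_k)G_2$. Fix $\kappa\in(0,1/4]$ with $\kappa\alpha_k<1$ for all $k$, and put $\tau_k=\kappa t_k$.

The variable is $x=(u,w,\xi)$, with $w\in[-1,1]$ and $\xi\in[0,1]$. Both $G_1$ and $G_2$ will depend on $\xi$ only through the term $\kappa\xi^2/2$. We start with $\xi^0=1$. Then $\xi^{k+1}=(1-\tau_k/\eta_k)\xi^k\in(0,\xi^k)$, so the stopping tests are never met.

The projection onto $C$ acts coordinatewise. Let $z$ be a coordinate with range $[a,b]$, and let $d_k\in[-1,1]$ be the corresponding coordinate of $-g^k/\eta_k$. Then $|z^{k+1}-z^k|\le\alpha_k|d_k|$, and

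$$\begin{aligned}z^{k+1}&\ge z^k+t_kd_k\quad\text{if }z^k+\alpha_kd_k\le b,\\ z^{k+1}&\le z^k+t_kd_k\quad\text{if }z^k+\alpha_kd_k\ge a.\end{aligned}\tag{9}$$

A *window* is a finite interval of integers $[p,q)$. It is enough to find $\delta>0$ and windows $W_j=[p_j,q_j)$, with $p_j\to\infty$, such that the numbers $d_k$ belonging to the coordinate $w$ satisfy

$$(-1)^j\sum_{k\in W_j}t_kd_k\ge\delta\quad\text{for all } j.\tag{10}$$

Indeed, suppose that $w^k\to w^*$, and consider large $j$ of a parity for which $(-1)^jw^*\le0$. Since $\alpha_k\to0$, we have $(-1)^j(w^k+\alpha_kd_k)\le1$ on $W_j$. Then (9) and (10) give $(-1)^j(w^{q_j}-w^{p_j})\ge\delta$, which contradicts convergence.

For $c\in\mathbb R$ and a window $W$, put

$$P_c(W)=\sum_{k\in W}\tau_k(\nu_k-c)^+,\qquad N_c(W)=\sum_{k\in W}\tau_k(\nu_k-c)^-.$$

Define

$$A=\Big\{c:\lim_{p\to\infty}\sup_{W\subset[p,\infty)}\big(P_c(W)-\tfrac12N_c(W)\big)>0\Big\},$$

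where the limit may be $+\infty$. Define $B$ in the same way, with $P_c$ and $N_c$ interchanged.

*Case 1: there is $c\in A\cap B$.* Necessarily $0<c<1$. Choose $\delta>0$ and disjoint successive windows $W_j$ such that $P_c-N_c/2\ge\delta$ on $W_j$ for even $j$, and $N_c-P_c/2\ge\delta$ on $W_j$ for odd $j$. Let $C=\{0\}\times[-1,1]\times[0,1]$ and

$$G_1=2|u|-\kappa(1-c)w+\kappa\xi^2/2,\qquad G_2=2|u|+\kappa cw+\kappa\xi^2/2.$$

On $C$, the first coordinate of the subgradients can be any $\sigma\in[-2,2]$. The choice $\sigma=0$ gives $\eta_k=1$, and the choice $\sigma=2$ gives $\eta_k\ge2$. By continuity, some choice gives $\eta_k=2$.

Take $\eta_k=2$ if $k\in W_j$ and $(-1)^j(\nu_k-c)<0$, and take $\eta_k=1$ at all other iterations. For the coordinate $w$ we have $t_kd_k=\tau_k(\nu_k-c)/\eta_k$, so (10) holds.

*Case 2: $A\cap B=\emptyset$.* If $c\notin B$, then $N_c\le P_c/2+1$ on all sufficiently late windows. Together with (8), this gives $\sum_{k<q}\tau_k(\nu_k-c)\to+\infty$ as $q\to\infty$, and hence $c\in A$. Symmetrically, if $c\notin A$, these sums tend to $-\infty$ and $c\in B$.

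Thus $A$ and $B$ partition $\mathbb R$. Since $P_c-N_c/2$ is nonincreasing in $c$, the set $A$ is a left half-line. It contains every $c<0$ and no $c>1$, so $c^*=\sup A\in[0,1]$. Replacing $\nu_k$ by $1-\nu_k$ and interchanging $G_1$ and $G_2$ if necessary, we may assume that $c^*\in A$.

Put $\varepsilon_k=\nu_k-c^*\in[-1,1]$. Since $c^*\notin B$, and $c^*+a\notin A$ for every $a>0$, we have

$$\sum_{k<q}\tau_k\varepsilon_k\to+\infty,\qquad\sum_{k<q}\tau_k(\varepsilon_k-a)\to-\infty,\qquad\lim_{p\to\infty}\sup_{W\subset[p,\infty)}\sum_{k\in W}\tau_k(\varepsilon_k-a)\le0.\tag{11}$$

Let $b_j=5^{-j}$ for $j\ge1$, and set $a_1=1/2$ and $q_0=0$. Given $a_j$ and $q_{j-1}$, use (11) to make the following choices in order.

1. Choose $k_j\ge q_{j-1}$ such that $2\kappa\alpha_k\le b_j/2$ for $k\ge k_j$, and $\sum_{k\in W}\tau_k(\varepsilon_k-a_j)\le b_j/2$ for all windows $W\subset[k_j,\infty)$.
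2. Choose $p_j>k_j$ such that $\sum_{k_j\le k<p_j}\tau_k(\varepsilon_k-a_j)<-1$.
3. Choose $q_j>p_j$ such that $W_j=[p_j,q_j)$ satisfies $\sum_{k\in W_j}\tau_k\varepsilon_k\ge3+1/b_j$.
4. Choose $a_{j+1}\in(0,a_j/2]$ such that $2a_{j+1}\sum_{k\in W_j}\tau_k\le1$.

Then $\sum_ja_j\le1$, and

$$\sum_{i>j}a_i\sum_{k\in W_j}\tau_k\le1.\tag{12}$$

Let $C=[0,1]\times[-1,1]\times[0,1]$, and define the convex functions

$$h(u,w)=\sum_{j\ge1}a_j\big(u-b_j(2+(-1)^jw)\big)^+,$$

$$G_1=\kappa\big(h-(1-c^*)u+\xi^2/2\big),\qquad G_2=\kappa\big(h+c^*u+\xi^2/2\big).$$

Let $\theta_j^k=1$ if the $j$th term of $h$ is positive at $x^k$, and $\theta_j^k=0$ otherwise. We use the subgradient $\sum_j\theta_j^ka_j(1,-(-1)^jb_j)$ of $h$. Since $\kappa\le1/4$, we have $\eta_k=1$. With $H_k=\sum_j\theta_j^ka_j\in[0,1]$, the numbers $d_k$ are

$$\kappa(\varepsilon_k-H_k)\ \text{ for } u,\qquad\kappa\sum_i(-1)^i\theta_i^ka_ib_i\ \text{ for } w.$$

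By choice 1, $\alpha_k|d_k|\le b_j/2$ for the coordinate $u$ whenever $k\ge k_j$.

We claim that

$$u^l\le4b_j\quad\text{for all } l\ge p_j.\tag{13}$$

If $k\ge k_j$ and $u^k>3b_j$, then $\theta_j^k=1$, and (9) gives $u^{k+1}\le u^k+\tau_k(\varepsilon_k-a_j)$. By choice 2 and $0\le u^k\le1$, some $k\in[k_j,p_j)$ must therefore satisfy $u^k\le3b_j$. Now let $l\ge p_j$ with $u^l>3b_j$, and let $k\in[k_j,l)$ be the last index with $u^k\le3b_j$. Then $u^{k+1}\le3b_j+b_j/2$, and choice 1 gives $u^l\le u^{k+1}+b_j/2$. This proves (13).

Let $k\in W_j$. By (13), $u^k<b_i$ for all $i<j$, so $\theta_i^k=0$ for these $i$. Also $u^k+b_j/2<1$, so (9) gives $u^{k+1}\ge u^k+\tau_k(\varepsilon_k-H_k)$. Summing over $W_j$ and using choice 3, we obtain $\sum_{k\in W_j}\tau_kH_k\ge2+1/b_j$. By (12),

$$\sum_{k\in W_j}\tau_k\theta_j^ka_j\ge1+1/b_j.$$

Using (12) again, together with $b_i\le b_j$ for $i>j$, we conclude that

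$$(-1)^j\sum_{k\in W_j}\tau_k\sum_i(-1)^i\theta_i^ka_ib_i\ge b_j(1+1/b_j)-b_j=1.$$

This is (10) with $\delta=1$, and the proof is complete. □

The following examples use any steplengths satisfying (2).

**Example 1** (R3 cannot be omitted) Let $m=2$ and $\lambda^k=(\frac12+\varepsilon_k,\frac12-\varepsilon_k)$, where $\varepsilon_k\le1/4$ decreases to $0$ so slowly that $\sum t_k\varepsilon_k=\infty$. Conditions R2 and R4 hold. By Theorem 2, every run converges to a Pareto optimal point on every definable problem with compact $C$. However, statement (a) of Theorem 4 fails, so some convex problem with compact $C$ has a divergent run. In particular, R1 cannot simply be deleted from [7, Theorem 2].

**Example 2** (R4 cannot be replaced by finite variation) Let $m=2$, and partition the indices into successive windows $W_j$, $j\ge1$, with $\sum_{k\in W_j}t_k\ge2^{j+1}$. Put $\lambda_1^k=\frac12+(-1)^j2^{-j-1}$ on $W_j$. Then R2 holds and $\sum_k\|\lambda^{k+1}-\lambda^k\|_1<\infty$. Since $\frac12\in A\cap B$, Case 1 above gives a semialgebraic problem with compact $C$ and a divergent run.

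**Example 3** (The second requirement in R2′ cannot be omitted) Let $C=[0,1]\times[1,2]$ and $F(u,w)=(u^2/w,\,-u,\,w)$. Take

$$\lambda^k=(1-\varepsilon_k-\varepsilon_k^3,\ \varepsilon_k,\ \varepsilon_k^3),$$

where $\varepsilon_k\le1/8$ decreases to $0$ and $\sum t_k\varepsilon_k^3=\infty$. Every objective receives infinite total weight. By Theorem 2, each run converges to a minimizer $(0,w^*)$ of $F_1$.

Minimizing in $u$ gives $\min_uf_{\lambda^k}(u,w)=-c_kw$, where $c_k=\varepsilon_k^2/(4\lambda_1^k)-\varepsilon_k^3\ge\varepsilon_k^2/8$. By (6), $\sum t_k\varepsilon_k^2(2-w^k)<\infty$, so $w^*=2$. The limit $(0,2)$ is dominated by $(0,1)$, and hence is only weakly Pareto optimal.

## 6 Conclusion

We have studied WSA without assuming that a feasible point dominates all its iterates. For definable convex problems and nonoscillating weights, convergence is equivalent to condition R5 on the data, and the limit is Pareto optimal under R2′. For all convex problems with compact feasible sets, convergence is guaranteed exactly when the deviations of the weights from a constant vector are summable against the steplengths. When a dominating point does exist, convergence requires no assumption on the weights.

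We have shown that R4 is sufficient, and that finite variation is not. Determining the exact class of weights that guarantee convergence on all definable problems with compact feasible sets remains open.
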